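# On the estimation of a smooth regression function with overlapping multiplicative factors and an unknown monotone link

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a regression function on $[0,1]^d$ that is a monotone transformation of a product of factors, each depending on $k<d$ variables. The groups of variables may overlap. The function is $s$-Hölder, but the factors are arbitrary and the link is only monotone. For fixed $d$, an unknown design density bounded above and below, and noise of bounded variance, we prove that the minimax mean integrated squared error (MISE) is $n^{-2s/(2s+k)+o(1)}$ for every $s>0$. It is exactly of order $n^{-2s/(2s+k)}$ when $s\le k$ or when the link is the identity. One estimator attains these rates without knowing $s$ or $k$; it is not computationally efficient. The main step is a metric entropy bound.

**Keywords** Nonparametric regression · Multiplicative interactions · Unknown link · Metric entropy.

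**Mathematics Subject Classification** 62G08, 62G20, 41A46.

## 1 Motivations

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying

$$Y=h(X)+\xi, \tag{1}$$

where $X$ takes values in $[0,1]^d$ and $\xi$ is centered and independent of $X$. The unknown function has the form

$$h(x)=H\Big(\prod_{A\subseteq\{1,\dots,d\},\ |A|=k}f_A(x_A)\Big),\qquad x_A=(x_i)_{i\in A}. \tag{2}$$

Here $1\le k<d$, the link $H:\mathbb R\to\mathbb R$ is monotone, and the $f_A$ are arbitrary real functions. They may vanish, change sign, jump or be unbounded. Exponential factors give the interaction models $H(\sum_A f_A(x_A))$.

Chesneau (2013) treats $h(x,y)=f(x)g(y)$ with a known design density and $\int h$ bounded away from zero. Following Linton and Nielsen (1995), he shows that the univariate rate is attainable up to a logarithm. The motivation comes from utility, production and cost functions. In such applications inputs interact, and separability often holds only on an unknown scale (Jacho-Chávez *et al.* 2010). This leads to (2) and to our question: *does the multiplicative structure alone remove the curse of dimension for a smooth $h$?*

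For $f(x)g(y)$ the factors are sections of $h$, so they inherit its smoothness. This argument is not available for (2). For example, if $p>s$ is an even integer, then

$$h(x)=\big((x_1x_2)^p+(x_2x_3)^p+(x_1x_3)^p\big)^{s/p}$$

is $s$-Hölder and of the form (2) with $k=2$. Its link has Hölder exponent $s/p$, which can be arbitrarily small.

The closest results known to us require regularity of the individual components. Stone (1994) obtains the $k$-dimensional rate for interaction models with a known link. Horowitz and Mammen (2007) allow an unknown link, with Sobolev conditions on the link and on each component. Juditsky *et al.* (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020) treat compositions of smooth functions. For factorized densities, Bos and Schmidt-Hieber (2023) assume smooth factors, and Vandermeulen *et al.* (2024) assume a positive Lipschitz density. Such conditions cannot be dropped from structural models in general: by Kolmogorov (1957), every continuous function is a sum of $2d+1$ transformed additive functions with continuous components.

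We prove that they can be dropped from (2). If $h$ is $s$-Hölder, the minimax exponent is that of $k$-variate regression, for every $s$, $k$ and $d$. Our main concern is the overlapping case $k\ge2$ with $s>k$. There, counting parameters only gives the rate $n^{-2/3}$, because a monotone link has $1/\varepsilon$ degrees of freedom at accuracy $\varepsilon$.

Section 2 lists the assumptions. Section 3 gives a MISE bound for a general selection rule. Section 4 contains the entropy bound and the rates. The proofs are in Section 5, and the classical results they use are in the Appendix.

## 2 Assumptions and notations

We write $\|\cdot\|_p$ for the norm of $\mathbb L^p([0,1]^d)$. The least number of $\|\cdot\|_p$-balls of radius $\delta$ covering a class $\mathcal G$ is $\mathcal N_p(\delta,\mathcal G)$. The length of an interval $W$ is $|W|$. The dimension $d$ is fixed.

**(H1)** $\|h\|_\infty\le C_1$ for a known constant $C_1>0$.

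**(H2)** $\mathbb E(\xi^2)\le C_2$ for a known constant $C_2>0$.

**(H3)** $X$ has a density $q$ with $0<c_3\le q\le C_3<\infty$. None of $q$, $c_3$, $C_3$ is known.

No condition is placed on $\int h$ or on the smoothness of $q$.

## 3 MISE result

Let $\mathcal F$ be a finite set of measurable functions bounded by $C_1$, with weights $\pi(f)\ge0$ such that $\sum_f e^{-\pi(f)}\le1$. Put $b=16(4C_1^2+C_2)$, $[z]_b=\max(-b,\min(z,b))$ and $\operatorname{pen}(f)=b\pi(f)/n$. Define

$$S_n(f,f')=\frac1n\sum_{i=1}^n\Big[\Big(Y_i-\frac{f(X_i)+f'(X_i)}2\Big)\big(f'(X_i)-f(X_i)\big)\Big]_b .$$

**Theorem 1** *Consider (1) under (H1)–(H3). Let $\hat h$ minimize over $\mathcal F$ the criterion*

$$\operatorname{crit}(f)=\operatorname{pen}(f)+\max_{f'\in\mathcal F}\{S_n(f,f')-\operatorname{pen}(f')\}. \tag{3}$$

*Then*

$$\mathbb E\|\hat h-h\|_2^2\le \frac1{c_3}\min_{f\in\mathcal F}\Big\{6C_3\|f-h\|_2^2+\frac{16b\,\pi(f)}n\Big\}.$$

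The rule (3) follows the $\rho$-estimation scheme of Baraud *et al.* (2017), with a truncated score. It reduces our question to an entropy bound.

## 4 Adaptive estimation

### 4.1 Function classes

Let $s,M>0$ and let $r$ be the largest integer smaller than $s$. A function belongs to the Hölder ball $C^s(M)$ if its derivatives of order at most $r$ are bounded by $M$ and those of order $r$ satisfy

$$|\partial^\alpha h(x)-\partial^\alpha h(x')|\le M\max_i|x_i-x_i'|^{s-r}.$$

Let $\mathcal H^s_k(M)$ be the set of $h\in C^s(M)$ of the form (2). Let $\mathcal P^s_k(M)$ be the subset for which $H$ can be taken to be the identity.

### 4.2 Metric entropy

**Theorem 2** *Let $1\le k<d$ and $s,M>0$. There is a constant $C$ such that, for $0<\delta\le 1/20$:*

*(i)* $\ \ln\mathcal N_\infty(\delta,\mathcal H^s_k(M))\le \delta^{-k/s}\exp\big(C\sqrt{\ln(1/\delta)\ln\ln(1/\delta)}\big)$;

*(ii)* $\ \ln\mathcal N_2(\delta,\mathcal P^s_k(M))\le C\delta^{-k/s}$, *and the same bound holds for $\mathcal H^s_k(M)$ if $s\le k$.*

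*The constant depends only on $d,s,M$, and stays bounded when $s$ ranges over a compact subset of $(0,\infty)$.*

Part (i) is the main result. Its proof starts from the fact that the logarithm of the product in (2) has vanishing mixed differences of order $k+1$.

- At levels where $h$ varies in $k+1$ directions, this gives a perturbed Fréchet equation for the inverse link. The link then has a short description on an interval of levels (Lemmas 1 and 2).
- At other levels the link may be arbitrary. A combinatorial argument shows that the values of $h$ on a grid of $m^d$ points nevertheless lie in about $m^k$ intervals with short descriptions (Lemmas 3 and 4).

Deriving regularity from a functional equation is a classical idea; see Járai (2005). The final count of sign patterns is in the spirit of Warren (1968).

### 4.3 The estimator

Consider all $k<d$ and all integers $1\le i,M,j\le n$, and put $s'=i/\lceil\ln n\rceil$. Choose minimal $2^{-j}$-nets in $\mathbb L^2$ of $\mathcal H^{s'}_k(M)$ and of $\mathcal P^{s'}_k(M)$. Truncate their elements at $\pm C_1$, and let $\mathcal F$ be the union of these nets.

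Let $\pi(f)$ be $\ln(2dn^3)$ plus the logarithm of the size of the smallest net containing $f$. From now on, $\hat h$ is the minimizer of (3) for this choice. It depends only on the data, $C_1$ and $C_2$.

### 4.4 Rate of convergence

**Theorem 3** *Consider (1) under (H1)–(H3), with $1\le k<d$, $s,M>0$ and $n\ge20$. There is a constant $C$, independent of $n$ and $h$, such that every $h\in\mathcal H^s_k(M)$ satisfies*

$$\mathbb E\|\hat h-h\|_2^2\le n^{-2s/(2s+k)}\exp\big(C\sqrt{\ln n\,\ln\ln n}\big).$$

*If moreover $s\le k$ or $h\in\mathcal P^s_k(M)$, then*

$$\mathbb E\|\hat h-h\|_2^2\le Cn^{-2s/(2s+k)}.$$

*For uniform design and nondegenerate Gaussian noise, the maximal MISE of any estimator over either class is at least $cn^{-2s/(2s+k)}$, with $c>0$.*

*Remark 1* Some restriction on the link is necessary. By interleaving digits, a product of univariate factors can be made injective. With an arbitrary link, (2) would then contain every function.

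*Remark 2* Theorem 2(ii) and the minimum distance estimator of Yatracos (1985) give the $\mathbb L^1$ rate $n^{-s/(2s+k)}$ for densities in $\mathcal P^s_k(M)$. This covers Hölder densities that factorize over a graph with cliques of size at most $k$, without positivity and without conditions on the potentials.

*Remark 3* We do not know whether the subpolynomial factor is needed when $s>k$. The estimator requires an exhaustive search. Unlike Chesneau (2013), we do not treat inhomogeneous Besov balls.

## 5 Proofs

The letters $C$ and $c$ denote positive constants that may differ between occurrences.

**Proof of Theorem 1.** Put $a(f)=\int(f-h)^2q$, and let $Z$ be a summand of $S_n(f,f')$ before truncation. Then

$$\mathbb EZ=\frac{a(f)-a(f')}2,\qquad \mathbb EZ^2\le(4C_1^2+C_2)\int(f-f')^2q\le \frac b8\big(a(f)+a(f')\big).$$

We have $|[z]_b-z|\le z^2/b$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence

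$$\mathbb Ee^{[Z]_b/b}\le\exp\big(\mathbb EZ/b+2\mathbb EZ^2/b^2\big)\le\exp\big((3a(f)-a(f'))/(4b)\big).$$

It follows that

$$\Xi=\max_{f,f'}\{S_n(f,f')-(3a(f)-a(f'))/4-\operatorname{pen}(f)-\operatorname{pen}(f')\}$$

satisfies $\mathbb Ee^{n\Xi/b}\le1$, so $\mathbb E\Xi\le0$. As $S_n$ is antisymmetric, every $f\in\mathcal F$ satisfies

$$\tfrac14a(\hat h)-\tfrac34a(f)-2\operatorname{pen}(f)-\Xi\le\operatorname{crit}(\hat h)\le\operatorname{crit}(f)\le\tfrac34a(f)+2\operatorname{pen}(f)+\Xi .$$

Take expectations and use (H3). □

**Proof of Theorem 2(i).** Let $\varepsilon>0$ be small, and put

$$\lambda=\ln(1/\varepsilon),\qquad\theta=e^{-\sqrt{\lambda\ln\lambda}},\qquad\eta=\varepsilon\theta^{-4},\qquad D=k(r+1).$$

We will use that $\lambda\theta^c\to0$ as $\varepsilon\to0$, and that for each $C$ there is $C'$ with

$$(C\lambda)^{C\lambda/\ln(1/\theta)}\le\theta^{-C'}. \tag{4}$$

*Interpolation.* Split $[0,1]^d$ into $N^d$ equal cubes. Place $(r+2)^d$ equispaced nodes in each, faces included. The nodes form a grid with $m=(r+1)N+1$ points per axis. On each cube, interpolate by a polynomial of degree at most $r+1$ in each variable.

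This operation has norm at most $C$ for the supremum norm and produces a continuous function. By Taylor's formula, its error on $C^s(M)$ is at most $CN^{-s}$. We choose $N\le C\varepsilon^{-1/s}$ so that the interpolant $P$ of any $h\in\mathcal H^s_k(M)$ satisfies $\|P-h\|_\infty\le\varepsilon$.

*The inverse link.* Fix a representation $h=H(\Phi)$ with $\Phi=\prod_Af_A$. After changing the sign of one factor if necessary, $H$ is nondecreasing. The range of $h$ is an interval. Let $J_-$ and $J_+$ be its parts strictly below and strictly above $H(0)$, and let $J$ denote either of them.

On $\{h\in J\}$ the product $\Phi$ has a constant nonzero sign. There we set $u=\operatorname{sign}(\Phi)\ln|\Phi|$, so that $h(x)<h(x')$ implies $u(x)<u(x')$.

Choose knots in $J$, locally finite in $J$, with gaps at most $\varepsilon$ and convex hull $J$. At a knot $t$, let $L(t)$ be the value of $u$ at some point where $h=t$. Interpolate linearly between knots. Then $L$ is continuous and strictly increasing on $J$. For $t,h(x)\in J$,

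$$t\le h(x)-2\varepsilon\ \Rightarrow\ L(t)<u(x),\qquad t\ge h(x)+2\varepsilon\ \Rightarrow\ L(t)>u(x). \tag{5}$$

All boxes below are parallel to the axes. The vertices of a $j$-dimensional box are indexed by $v\in\{0,1\}^j$, and $|v|=\sum_iv_i$. Let $x_v$ be the vertices of a $(k+1)$-dimensional box, with all $h(x_v)$ in $J$. Each $f_A$ ignores at least one direction of the box, so

$$\sum_v(-1)^{|v|}u(x_v)=0. \tag{6}$$

*Regular intervals.* Call an interval $W$ *regular* if, for every $\sigma\in[\varepsilon,|W|]$, there are univariate polynomials $T_{\sigma,v}$ of degree at most $D$, indexed by $v\in\{0,1\}^{k+1}$, such that:

- $T_{\sigma,0}([0,1])\supseteq W$;
- $|T_{\sigma,v}-T_{\sigma,0}-|v|\sigma|\le\theta\sigma$ on $[0,1]$;
- for each $y\in[0,1]$, the $T_{\sigma,v}(y)$ are the values of $P$ at the vertices of a $(k+1)$-dimensional box.

Subintervals of regular intervals are regular.

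Choose $k$ coordinates and a cell $Q$ between consecutive grid points in these coordinates. Rescale $Q$ to $[0,1]^k$. Let one further coordinate move linearly with $w\in[0,1]$ between any two grid positions, and fix the others at grid positions. The restrictions $P_w$ of $P$ to $Q$ are polynomials of degree at most $D$. They are bounded by $M+1$ and continuous in $w$.

For a box $B\subseteq Q$ with vertices $x_v$, where $x_0$ is the lowest vertex, and for $j\in\{0,1\}$, set

$$\iota_j(B,t)=\sum_v(-1)^{|v|}\mathbf 1_{\{P_j(x_v)>t\}},\qquad Z(B)=\{t:\iota_0(B,t)\ne\iota_1(B,t)\}.$$

**Lemma 1** *The set $Z(Q)$ is covered by $\theta^{-C}$ intervals, each regular or of length at most $\varepsilon$.*

*Proof.* The index $\iota_j$ is additive when a box is subdivided. Pairing vertices also gives:

(a) if $\iota_j(B,t)\neq0$, then in each direction $B$ has an edge with $P_j\le t$ at one end and $P_j>t$ at the other.

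A *pair* $(B,I)$ consists of a box $B$ and an open interval $I\subseteq Z(B)$ containing no value of $P_0$ or $P_1$ at a vertex of $B$. Its *size* is $\operatorname{vol}(B)|I|$. The intersection of $Z(B)$ with any interval is the union of at most $C$ points and the intervals of at most $C$ pairs. If $|I|>\varepsilon$, then (a) shows that all sides of $B$ exceed $c\varepsilon$, so the size exceeds $c\varepsilon^{k+1}$.

We claim that the interval of any pair is covered by $\theta^{-C}$ regular intervals, $C\lambda$ points, and the intervals of $C\lambda$ pairs whose sizes are at most $C\theta$ times the original size. We iterate this claim and stop at intervals of length at most $\varepsilon$. There are at most $C\lambda/\ln(1/\theta)$ generations, so the lemma follows from (4).

To prove the claim, rescale $B$ to the unit cube, and rescale values so that $I=(0,1)$. Let $\|\cdot\|$ be the supremum norm on $B$, and put $a=D(2k+1)$. For some $\vartheta\in\{\theta,\theta^a,\theta^{a^2}\}$, each of $P_0,P_1$ is either *moderate*, with $\|P_j\|\le\vartheta^{-1}$, or *large*, with $\|P_j\|>\vartheta^{-a}$. The first and second derivatives of a moderate polynomial are at most $C/\vartheta$.

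*Case 1: a moderate polynomial has nonzero index on $I$.* Reversing $w$ if necessary, assume that it is $P_0$. By (a), $\|\partial_iP_0\|\ge1$ for all $i$. Since the two indices differ, $\|P_1-P_0\|\ge1$. For integers $0\le l\le2\lambda$, let $w_l$ be the first $w$ with $\|P_w-P_0\|=2^{-l}$. Put $R_l=2^l(P_{w_l}-P_0)$.

There are vertices where $P_0\le0$ and where $P_0\ge1$. Take a segment whose endpoints lie within $C\vartheta^2$ of two such vertices and at distance at least $\vartheta^2$ from $\partial B$. Its first endpoint may range over a cube of volume $\vartheta^{2k}$. By (A1), we can choose this endpoint so that all $|\partial_iP_0|$ and $|R_l|$ are at least $\vartheta^a$ there.

Put $a'=a+2D$. By (A1) on the segment, all these polynomials have modulus at least $\vartheta^{a'}$ outside $C\lambda$ subsegments of length at most $C\vartheta^2$. Moreover, the values of $P_0$ on the segment cover $[C\vartheta,1-C\vartheta]$. So we can remove from $I$ at most $C\lambda$ intervals of length $C\vartheta$, which give new pairs with the same box, in such a way that each remaining $t$ equals $P_0(x)$ with

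$$\operatorname{dist}(x,\partial B)\ge\vartheta^2,\qquad|\partial_iP_0(x)|\ge\vartheta^{a'},\qquad|R_l(x)|\ge\vartheta^{a'}\quad\text{for all }i,l.$$

It suffices to show that $[t-\ell,t+\ell]$ is regular for $\ell=\vartheta^{2a'+3}$.

In the present units, the steps required by the definition satisfy $\varepsilon/(2M+2)\le\sigma\le2\ell$. Choose $l$ with $\sigma\le2^{-l}\vartheta^{a'}<2\sigma$. By continuity, some $w\le w_l$ satisfies

$$|P_w(x)-P_0(x)|=\sigma,\qquad\|P_w-P_0\|\le2\sigma\vartheta^{-a'}.$$

Let $z_i$ be the $i$-th coordinate vector divided by $\partial_iP_0(x)$. The points

$$x(y,v)=x+4\ell(2y-1)z_1+\sigma\sum_{i\le k}v_iz_i,\qquad y\in[0,1],$$

lie within $C\vartheta^{a'+3}$ of $x$, hence in $B$. In this neighborhood the derivative of $P_0$ along $z_i$ is $1+O(\vartheta^2)$. Also $P_w-P_0=\pm\sigma(1+O(\vartheta^3))$, with a fixed sign.

Let $T_{\sigma,v}(y)$ be the value at $x(y,v)$ of the smaller of $P_0,P_w$ when $v_{k+1}=0$, and of the larger when $v_{k+1}=1$. Then $|T_{\sigma,v}-T_{\sigma,0}-|v|\sigma|\le C\vartheta^2\sigma\le\theta\sigma$. Furthermore $T_{\sigma,0}(0)\le t-\ell$ and $T_{\sigma,0}(1)\ge t+\ell$. This proves regularity.

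*Case 2: every polynomial with nonzero index on $I$ is large.* Shift a lattice of mesh $\vartheta^2$ uniformly at random. By (A1), the expected number of its points in $B$ at which a large polynomial has modulus at most $1$ is at most $C\vartheta^{-2k}\vartheta^{a/D}<1$. Fix a shift with no such point.

Call a box *thin* if one of its sides is at most $\vartheta^2$. Let $B^\circ$ be the convex hull of the lattice points in $B$. Then $B$ splits into $B^\circ$ and at most $3^k-1$ thin boxes. The box $B^\circ$ splits into lattice cells. These are thin, and the index of a large polynomial on each of them is constant on $I$.

Suppose first that both polynomials are large. If $Z(B^\circ)$ meets $I$, then $I\subseteq Z(B')$ for a single lattice cell $B'$. By additivity, $I$ is therefore covered by the sets $Z(B')$ of at most $3^k$ thin boxes.

Suppose next that one polynomial, say $P_1$, is moderate. Then $\iota_0(B,\cdot)\ne0$ on $I$. The same argument gives at most $3^k$ thin boxes such that each $t\in I$ has $\iota_0(B',t)\neq0$ for one of them. By (a), $\iota_1(B',\cdot)$ vanishes outside $2^{k-1}$ intervals of length $C\vartheta$. Thus $I$ is covered by the sets $Z(B')$ and by at most $C$ intervals of length $C\vartheta$.

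In both situations we obtain at most $C$ points and $C$ pairs of the required size. □

Given a set $\mathcal D$ of real functions containing $0$, call an interval $W$ *simple* if it lies in one of $J_-$, $\{H(0)\}$, $J_+$ and there are $g\in\mathcal D$ and $\alpha,\beta\in\mathbb R$ such that

$$L(t-\eta)<\alpha+\beta g(t)<L(t+\eta)\quad\text{whenever }[t-\eta,t+\eta]\subseteq W. \tag{7}$$

Subintervals of simple intervals are simple. Condition (7) is empty when $|W|<2\eta$.

**Lemma 2** *There is a set $\mathcal D$, independent of $h$, with $\ln\operatorname{card}\mathcal D\le\theta^{-2}$, such that every regular interval in the range of $h$ is covered by $\theta^{-C}$ simple intervals.*

*Proof.* Call $W$ *admissible* if the concentric interval three times as long is regular and lies in $J_-$ or $J_+$. This property passes to subintervals. Cut the given interval at $H(0)$ and decompose each part dyadically towards its endpoints. We obtain $C\lambda$ intervals, each admissible or short enough to be simple.

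It remains to treat an admissible $W$. After trimming two short pieces, we may assume that it is closed, has endpoints in $\varepsilon\mathbb Z$, and has $|W|\ge\eta$. Rescale $W$ to $[0,1]$ and put

$$e=\varepsilon/|W|\le\theta^4,\qquad\tau_0=10e/\theta .$$

Let $g$ be the affine transform of $L$ with $g(0)=0$ and $g(1)=1$. The moduli $\omega$ and $\omega_{k+1}$, defined in the Appendix, always refer to $[0,1]$.

Suppose that all $T_{\sigma,v}(y)$ lie in $[-1/2,3/2]$. By (5), (6) and the continuity of $L$, there are numbers $t_v$ with

$$|t_v-T_{\sigma,v}(y)|\le3e,\qquad\sum_v(-1)^{|v|}g(t_v)=0. \tag{8}$$

*Step 1: from perturbed to ordinary differences.* Let $\Sigma=\{(1-\theta)^i:i\ge0\}\cap[e,1]$. Let $\psi\in C[0,1]$. Assume that $|\sum_v(-1)^{|v|}\psi(T_{\sigma,v}(y))|\le\mu$ whenever $\sigma\in\Sigma$ and all $T_{\sigma,v}(y)$ lie in $[4e,1-4e]$. We show that

$$\omega_{k+1}(\psi,\tau)\le\mu+C\omega(\psi,\theta\tau+e),\qquad0<\tau\le1. \tag{9}$$

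Take $\tau'\le\tau$ and $[t,t+(k+1)\tau']\subseteq[0,1]$. If $\tau'\le20e$, the difference of order $k+1$ and step $\tau'$ at $t$ is at most $C\omega(\psi,e)$.

Otherwise put $\zeta=\theta\tau'+4e$. Choose $\sigma\in\Sigma$ between $(1-\theta)(\tau'-\zeta)$ and $\tau'-\zeta$, and choose $y$ with $T_{\sigma,0}(y)=t+\zeta$. Each $T_{\sigma,v}(y)$ lies in $[4e,1-4e]$ and within $C\zeta$ of $t+|v|\tau'$. This proves (9).

By (8), we may apply (9) to $g$ with $\mu=C\omega(g,e)$.

*Step 2: increments of $g$ do not concentrate.* Put $K=2k+2$ and let $10e\le\rho\le1/(2K)$. Consider $[x,x+\rho]\subseteq[0,1]$ with $x\le1/2$. Apply (8) with $\sigma=2\rho$ and $T_{\sigma,0}(y)=x-\rho/2$. Then $t_0\le x$, and all other $t_v$ lie in $[x+\rho,x+K\rho]$. Subtracting $g(x+\rho)$ from each term of (8) and using monotonicity gives

$$g(x+\rho)-g(x)\le2^k\big(g(x+K\rho)-g(x+\rho)\big).$$

For $x>1/2$ the symmetric argument uses the vertex $(1,\dots,1)$. Hence $\omega(g,K\rho)\ge(1+2^{-k})\omega(g,\rho)$. Iterating and using (9), we get

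$$\omega_{k+1}(g,\tau)\le C\omega(g,\theta\tau)\le C\theta^{\kappa}\omega(g,\tau),\qquad\tau_0\le\tau\le1, \tag{10}$$

where $\kappa=\ln(1+2^{-k})/\ln K\in(0,1)$.

*Step 3: two-sided bounds on increments.* Let $\Lambda=\sup_{\tau_0\le\tau\le1}\omega(g,\tau)/\tau$. Marchaud's inequality (A2) and (10) give $\Lambda\le C\lambda\theta^\kappa\Lambda+C$. Therefore

$$\omega(g,\tau)\le C\tau,\qquad\omega_{k+1}(g,\tau)\le C\theta^\kappa\tau,\qquad\tau_0\le\tau\le1. \tag{11}$$

By Whitney's inequality (A2), some polynomial $p$ of degree at most $k$ satisfies $\|g-p\|_\infty\le C\theta^\kappa$. Marchaud's inequality for $g-p$ then gives $\omega(g-p,\tau)\le C\lambda\theta^\kappa\tau$ for $\tau\ge\tau_0$.

Since $p(1)-p(0)\ge1/2$, (A1) shows that $|p'|\ge\theta^{\kappa/2}$ outside at most $C$ *exceptional* intervals of length $C\theta^{\kappa/(2k)}$. On each of the at most $C$ remaining intervals, $p'$ has constant sign. As $g$ is increasing,

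$$g(t+\tau)-g(t)\ge\theta\tau \tag{12}$$

whenever $\tau\ge\tau_0$ and $[t,t+\tau]$ lies in one of them.

*Step 4: construction of $\mathcal D$.* Assign to $(h,W)$ a code consisting of:

- the endpoints of $W$;
- the coefficients of the $T_{\sigma,v}$ for $\sigma\in\Sigma$, in the original units, rounded down to multiples of $\varepsilon/(D+1)$;
- the values $g(i\theta)$ for integers $0\le i\le1/\theta$, rounded down to multiples of $\varepsilon$.

All these numbers are bounded by $C$. The logarithm of the number of codes is thus at most $C\lambda^2/\theta$. For each code that occurs, choose one pair $(\tilde h,W)$ with this code. Put its function $\tilde g$ in $\mathcal D$, written in the original variable and extended by zero outside $W$. Include also the zero function.

Let $g$ and $\tilde g$ have the same code, and put $\psi=g-\tilde g$. In the rescaled units, their polynomials $T_{\sigma,v}$ differ by at most $e$. By (8) and (11), Step 1 applies to $\psi$ with $\mu=C\tau_0$. Also $\omega(\psi,\tau_0)\le C\tau_0$.

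Let $c_0$ be a small constant and define $\gamma$ by $\theta^\gamma=c_0$. For small $\varepsilon$ we have $\gamma\le1/2$ and $\tau_0^{-\gamma}\le\theta^{-1}$. Set $\Lambda'=\sup_{\tau_0\le\tau\le1}\omega(\psi,\tau)/\tau^\gamma$. For $\tau\ge\tau_0$, inequality (9) and the last part of the code give

$$\omega_{k+1}(\psi,\tau)\le Cc_0\Lambda'\tau^\gamma+C\tau_0,\qquad\|\psi\|_\infty\le\varepsilon+\omega(\psi,\theta)\le C\tau_0+c_0\Lambda'.$$

Marchaud's inequality yields $\Lambda'\le Cc_0\Lambda'+C\tau_0^{1-\gamma}$, with $C$ independent of $c_0$. Choosing $Cc_0\le1/2$, we conclude that

$$\|g-\tilde g\|_\infty\le Ce\theta^{-2}.$$

The rescaled value of $\eta$ is $e\theta^{-4}$. Wherever (12) holds, $g$ increases by at least $e\theta^{-3}$ over this distance. Hence every nonexceptional interval satisfies (7) with the function $\tilde g$.

The exceptional intervals are admissible and have length at most $\theta^c|W|$. We repeat the argument on them until their length is below $\eta$. By (4), this produces $\theta^{-C}$ intervals in total. □

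The next two lemmas are combinatorial. Write $[m]=\{1,\dots,m\}$. A *flat* of codimension $|A|$ is a subset of $[m]^d$ obtained by fixing the coordinates in $A$. Let $\Delta_i$ be the forward difference of step one in direction $i$, and let $\Delta_S=\prod_{i\in S}\Delta_i$.

**Lemma 3** *Let $1\le k\le d$, $\nu\ge1$, $o\in[m]^d$ and $G:[m]^d\to\mathbb R$. Assume that:*

1. *$|\Delta_SG|\le1$ whenever $|S|=k$;*
2. *$G(x)=0$ whenever $x$ differs from $o$ in fewer than $k$ coordinates;*
3. *the support of $G$ is covered by flats of codimensions $j\ge k$, with at most $\nu^j$ of codimension $j$.*

*Then $|G|\le C\nu^k$, where $C$ depends only on $d$.*

*Proof.* We use induction on $k$. Fix a direction $i$. Let $G_z$ be the restriction of $\Delta_iG$ to $\{x_i=z\}$. Let $N_{j,z}$ count the given flats of codimension $j$ that fix $x_i$ at $z$ or $z+1$. Then $\sum_zN_{j,z}\le2\nu^j$. We claim that

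$$|G_z|\le C\nu^{k-1}\Big(1+\sum_{j\ge k}N_{j,z}\nu^{1-j}\Big). \tag{13}$$

For $k=1$ this follows from the first assumption. For $k\ge2$, the function $G_z$ satisfies the three assumptions with $d-1$, $k-1$ and

$$\nu_z=\nu+\sum_{j\ge k}N_{j,z}^{1/(j-1)}.$$

So $|G_z|\le C\nu_z^{k-1}$. This implies (13), because $x^{(k-1)/(j-1)}\le1+x$ for $x\ge0$.

Summing (13) along the axes shows that $G$ varies by at most $C\nu^k$ on any subcube with at most $\lceil3\nu\rceil$ points per side. If $m\le\lceil3\nu\rceil$, we conclude from $G(o)=0$.

Otherwise every point lies in a subcube with exactly $\lceil3\nu\rceil$ points per side. The flats cover a fraction at most $\sum_{j\ge1}3^{-j}<1$ of this subcube, so $G$ vanishes somewhere in it. □

**Lemma 4** *Let $U:[m]^d\to\mathbb Z$ and $K\ge1$. Suppose that, for every $1$-Lipschitz $\rho:\mathbb Z\to\mathbb R$, the function $F=\rho\circ U$ satisfies*

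$$|\Delta_SF(x)-\Delta_SF(x')|\le K\quad\text{whenever }|S|=k\text{ and }x_S=x'_S. \tag{14}$$

*Then $U$ takes at most $CKm^k$ values, where $C$ depends only on $d$.*

*Proof.* In this proof all flats have codimension $j\le k$. Such a flat is a union of $m^{k-j}$ flats of codimension $k$, and we give it weight $m^{k-j}$. The total weight of all flats is at most $2^dm^k$.

Call a flat *active* for an interval $I$ if $U\in I$ at a fraction at least $2^{-d-2}$ of its points. Let $R(x)$ be the least integer $R\ge0$ such that some flat through $x$ is active for $[U(x)-R,U(x)+R]$.

Call $p$ *dominant* if $R(x)\le R(p)+|U(x)-U(p)|$ for all $x$. Given $x$, any maximizer $p$ of $R(p)-|U(p)-U(x)|$ is dominant and satisfies $|U(p)-U(x)|\le R(p)$. So the intervals

$$I_p=[U(p)-3R(p),\,U(p)+3R(p)],\qquad p\text{ dominant},$$

cover the values of $U$. Let $N_p\ge1$ be the total weight of the flats active for $I_p$. We will prove that

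$$R(p)\le CKN_p. \tag{15}$$

This suffices. Indeed, choose greedily by length a disjoint family of the $I_p$ whose threefold enlargements cover all of them. A flat is active for at most $2^{d+2}$ disjoint intervals. Thus $\sum N_p\le Cm^k$ over this family, and $U$ takes at most $\sum(18R(p)+1)\le CKm^k$ values.

To prove (15), assume $R=R(p)\ge1$ and put $F=(R-|U-U(p)|)_+$. This function has two properties.

- If $F(x)\ne0$, dominance gives $R(x)\le2R$, so $x$ lies in a flat active for $I_p$. Hence the support of $F$ is covered by $N_p$ flats of codimension $k$. It occupies a fraction at most $N_p/m^k$ of the grid.
- By minimality of $R$, the support of $F$ occupies a fraction less than $2^{-d-2}$ of each flat through $p$.

Draw $o$ uniformly from $[m]^d$. Let $x^A$ agree with $x$ on $A$ and with $o$ elsewhere. Consider the truncated anchored expansion and its remainder,

$$F_0(x)=\sum_{|A|\le k}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F(x^{A'}),\qquad G=F-F_0 .$$

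By inclusion–exclusion, $G$ vanishes at points differing from $o$ in at most $k$ coordinates. For $|S|=k$, the function $\Delta_SF_0$ depends only on $x_S$. Consequently $\Delta_SG(x)=\Delta_SF(x)-\Delta_SF(x^S)$, and (14) gives $|\Delta_SG|\le K$.

By the second property, with probability at least $3/4$ we have $F(p^A)=0$ for all $|A|\le k$. In that event $G(p)=R$.

The support of $F_0$ is covered by the flats $\{x_A=z\}$ with $|A|\le k$ and $F(z,o_{A^c})\neq0$. By the first property, their expected total weight is at most

$$\sum_{|A|\le k}m^{k-|A|}\,m^{|A|}\,N_p/m^k\le2^dN_p.$$

With probability at least $1/2$, this weight is at most $2^{d+1}N_p$.

Fix $o$ for which both events hold. Then $G$ is supported on $CN_p$ flats of codimension $k$. Lemma 3, applied to $G/K$ with $\nu=(CN_p)^{1/k}$, gives (15). □

*Covering the grid values.* Partition the range of $h$ into the least possible number of simple intervals $W_1<W_2<\cdots$. A simple interval meets at most three of them, since otherwise two could be merged. For a grid point $x$, define $U(x)$ by $h(x)\in W_{U(x)}$.

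Choose $t_l\in W_l$ no smaller than any grid value in $W_l$. On the grid, where $P=h$,

$$\rho(U(x))=\rho(1)+\sum_l\big(\rho(l+1)-\rho(l)\big)\mathbf 1_{\{P(x)>t_l\}}.$$

Suppose that $x$ and $x'$ in (14) differ in one coordinate. The left side of (14) is then at most $2^{k+1}$ times the number of $t_l$ in the corresponding set $Z(Q)$. This set lies in the range of $h$. By Lemmas 1 and 2 it is covered by $\theta^{-C}$ simple intervals, each containing at most three of the $t_l$.

Changing one coordinate at a time proves (14) with $K=\theta^{-C}$. By Lemma 4, at most $\theta^{-C}m^k$ of the $W_l$ contain a grid value. Keep only these and renumber them. Let $g_l,\alpha_l,\beta_l$ be their data in (7).

*Counting.* Since $H$ is nondecreasing, there are real numbers $\chi_l$ such that, on the grid, $h(x)$ lies above $W_l$ exactly when $\Phi(x)>\chi_l$.

We encode $h$ in two stages. The first stage records the number of intervals, their endpoints rounded down to $\eta\mathbb Z$, the functions $g_l$, the signs of the $\chi_l$, and the signs of all $f_A$ on the grid. Signs take values in $\{-1,0,1\}$. The logarithm of the number of possibilities is at most $\theta^{-C}m^k$.

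The second stage records the signs of

$$\sum_A\ln|f_A(x_A)|-\ln|\chi_l|\qquad\text{and}\qquad\operatorname{sign}(\Phi(x))\sum_A\ln|f_A(x_A)|-\alpha_l-\beta_lg_l(t),$$

for all grid points $x$, all $l$, and all $t\in\eta\mathbb Z\cap[-M,M]$. Here $\ln0$ is replaced by $0$.

Given the first stage, these are at most $\varepsilon^{-C}$ linear forms. Their variables are the numbers $\ln|f_A(x_A)|$, $\ln|\chi_l|$, $\alpha_l$ and $\beta_l$, of which there are at most $\theta^{-C}m^k$. By (A3), the logarithm of the total number of codes is at most $\theta^{-C}m^k$.

Let $h$ and $\tilde h$ have the same code, and let $x$ be a grid point. The code determines an index $l$ with $h(x)\in W_l$ and $\tilde h(x)\in\tilde W_l$. Suppose that $\tilde h(x)>h(x)+6\eta$. Pick $t\in\eta\mathbb Z$ with

$$h(x)+2\eta<t<\tilde h(x)-2\eta.$$

Then $[t-\eta,t+\eta]\subseteq W_l\cap\tilde W_l$. By (5) and (7),

$$u(x)<\alpha_l+\beta_lg_l(t),\qquad\tilde u(x)>\tilde\alpha_l+\tilde\beta_lg_l(t),$$

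which contradicts the equality of the codes. By symmetry, $|h-\tilde h|\le6\eta$ on the grid. Interpolation gives $\|h-\tilde h\|_\infty\le C\eta$. Thus

$$\ln\mathcal N_\infty(C\varepsilon\theta^{-4},\mathcal H^s_k(M))\le\theta^{-C}\varepsilon^{-k/s}.$$

For small $\delta$, choose $\varepsilon$ with $C\varepsilon\theta^{-4}=\delta$. Then $\lambda\le2\ln(1/\delta)$, and (i) follows. Larger $\delta$ are covered by increasing $C$. Smoothness entered only through $r$ and the interpolation error, so the constants are locally bounded in $s$. □

**Proof of Theorem 2(ii).** Put $\varepsilon_j=2^{-j}$. Use nested dyadic partitions in the interpolation scheme, with error at most $\varepsilon_j$ and $m_j\le C\varepsilon_j^{-1/s}$ grid points per axis at generation $j$. Consider the sets

$$E_h=\{(z,t):z\text{ a node of generation }j,\ t\in\varepsilon_j\mathbb Z,\ h(z)>t\}.$$

As above, membership in $E_h$ is decided by the signs of $p$ real parameters and by the sign of an affine form in the logarithms of their moduli. For $\mathcal P^s_k(M)$ the parameters are the grid values of the factors, so $p\le Cm_j^k$. For $\mathcal H^s_k(M)$ we need one more threshold for each $t\in\varepsilon_j\mathbb Z\cap[-M,M]$, so $p\le Cm_j^k+C/\varepsilon_j$.

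In both cases of the statement, $p\le C\varepsilon_j^{-k/s}$. By (A3), shattering $N$ pairs requires $2^N\le(C(1+N/p))^p$. The sets $E_h$ therefore have VC dimension at most $C\varepsilon_j^{-k/s}$.

Fix a final generation $j_*$. Let $K\ge M$ be a constant such that, on a cube of generation $j$, interpolating node values accurate to $\varepsilon_j$ gives error at most $K\varepsilon_j$. Starting from $h_0=0$, we construct piecewise polynomials $h_j$ as follows.

1. For each cube of generation $j$ and each of its nodes $z$, list the $t\in\varepsilon_j\mathbb Z$ within $(2K+1)\varepsilon_j$ of $h_{j-1}(z)$. Here $h_{j-1}$ is the polynomial on the parent cube.
2. By (A4), choose a set $E$ that agrees with $E_h$ outside a fraction $8^{j-j_*}$ of all listed entries. Given $h_{j-1}$, it comes from a fixed family whose log-cardinality is at most $C\varepsilon_j^{-k/s}(1+j_*-j)$.
3. At each node take the least listed $t$ with $(z,t)\notin E$, or the largest listed $t$ if there is none. Interpolate these values on each cube to obtain $h_j$.

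We always have $|h_j-h_{j-1}|\le C\varepsilon_j$. If neither a cube nor any of its ancestors contains a disagreement, induction gives $|h-h_j|\le K\varepsilon_j$ on it.

The cubes whose first disagreement occurs at generation $j$ have total volume at most $C8^{j-j_*}$. On them, $|h-h_{j_*}|\le C\varepsilon_j$. Hence

$$\|h-h_{j_*}\|_2^2\le C4^{-j_*}+C\sum_{j\le j_*}8^{j-j_*}4^{-j}\le C4^{-j_*}.$$

The logarithm of the number of possible $h_{j_*}$ is at most

$$C\sum_{j\le j_*}2^{jk/s}(1+j_*-j)\le C2^{j_*k/s}.$$

This proves (ii). □

**Proof of Theorem 3.** Since $\hat h$ is bounded, it suffices to consider large $n$. Let $s'$ be the largest multiple of $1/\lceil\ln n\rceil$ not exceeding $s$. Then $r<s'\le s$, so $C^s(M)\subseteq C^{s'}(\lceil M\rceil)$.

Choose $\delta=2^{-j}$ within a factor two of $n^{-s/(2s+k)}$. Then $\delta^{-k/s'}\le C\delta^{-k/s}$. Let $\mathcal G$ be the relevant class with parameters $s'$ and $\lceil M\rceil$. Truncation at $\pm C_1$ does not increase the distance to $h$, so Theorem 1 gives

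$$\mathbb E\|\hat h-h\|_2^2\le C\Big(\delta^2+\frac{\ln\mathcal N_2(\delta,\mathcal G)+\ln n}{n}\Big).$$

Both upper bounds now follow from Theorem 2.

Both classes contain every function in $C^s(M)$ that depends only on $x_1,\dots,x_k$. Under uniform design the other covariates carry no information about such a function, and averaging an estimator over them does not increase its MISE. The lower bound thus follows from (A5). □

## Appendix

We state the classical results used above.

**(A1)** (Brudnyi and Ganzburg 1973.) If $R\neq0$ is a polynomial of degree at most $D$ on $[0,1]^k$, then for every $\rho>0$,

$$\operatorname{vol}\{|R|\le\rho\|R\|_\infty\}\le4k\rho^{1/D}.$$

**(A2)** (DeVore and Lorentz 1993, Chapters 2 and 6.) For $\psi\in C[0,1]$, let $\omega_j(\psi,\tau)$ be the supremum of the moduli of its differences of order $j$, with step at most $\tau$ and all nodes in $[0,1]$. Write $\omega=\omega_1$. For $k\ge1$, Marchaud's and Whitney's inequalities state that

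$$\omega(\psi,\tau)\le C_k\tau\Big(\|\psi\|_\infty+\int_\tau^1\frac{\omega_{k+1}(\psi,\sigma)}{\sigma^2}\,d\sigma\Big),\qquad\inf_{\deg p\le k}\|\psi-p\|_\infty\le C_k\,\omega_{k+1}(\psi,1).$$

**(A3)** (Warren 1968; Matoušek 2002, Chapter 6.) A family of $N$ affine forms on $\mathbb R^p$ has at most $(C(1+N/p))^p$ sign vectors in $\{-1,0,1\}^N$, where $C$ is absolute.

**(A4)** (Haussler 1995.) Let $\mu$ be a probability measure on a finite set and let $0<\delta\le1$. A class of subsets of VC dimension $V$ has a $\delta$-net of size at most $e(V+1)(2e/\delta)^V$ for the distance $\mu(E\triangle E')$.

**(A5)** (Stone 1982.) With uniform design on $[0,1]^k$ and nondegenerate Gaussian noise, the minimax MISE over an $s$-Hölder ball of positive radius is at least $cn^{-2s/(2s+k)}$.
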